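\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Worst-case limits on the effective sample size of accelerated\\ proximal Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Explicit stabilised Langevin methods explore a Gaussian posterior with condition number $\kappa$ in about $\sqrt\kappa$ gradient evaluations. We show that, in the worst case and in high dimension, this cost cannot be amortised over a long run. Consider any randomised method that knows the prior, receives $M$ exact posterior samples, and makes $N$ adaptive calls to the likelihood term, in the form of gradients, proximal operators or split Gibbs updates. Suppose that $\kappa\ge4$ and that the dimension $d$ is at least a constant multiple of $1+M+N$. We prove that the minimax relative mean square error for the marginal variances of a Gaussian posterior is of order $(1+M+N/\sqrt\kappa)^{-1}$. It follows that, without samples, a small relative error $\varepsilon$ costs $\Theta(\min\{d,\sqrt\kappa/\varepsilon^2\})$ calls. Under the same conditions we prove the same lower bound, without a matching upper bound, for one coordinate of the posterior mean of a smooth strongly log-concave model. The proofs rest on an exact identity, which states that adaptive products with a random unitary matrix cannot, on average, favour any part of its spectrum.
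\end{abstract}

\section{Introduction}
Bayesian imaging methods summarise a posterior distribution through expectations, most commonly the posterior mean and a map of pixelwise variances. For log-concave models these are often computed by proximal Markov chain Monte Carlo (MCMC) methods, which access the model through gradients and proximal operators \cite{myula,sgs}. Their cost has two sources. Poor conditioning makes each new sample expensive, and Monte Carlo integration needs many samples.

Pereyra, Vargas and Zygalakis \cite{source} addressed the first source by discretising the Langevin diffusion with the stabilised scheme SK-ROCK \cite{skrock}. For Gaussian targets with condition number $\kappa$, and provided that the asymptotic bias is negligible, they reduce the cost of convergence from order $\kappa$ to order $\sqrt\kappa$ gradient evaluations. Their experiments measure the gain by the accuracy of posterior means and pixelwise standard deviations, and by the effective sample size (ESS) of the slowest component, at a fixed budget. They also ask whether splitting techniques could bring further efficiency. Later work developed this idea \cite{sgs2}, as well as implicit alternatives \cite{imla}.

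One Gaussian sample is known to cost about $\sqrt\kappa$ gradients in the worst case \cite{chewi}. This does not determine the cost of an accurate expectation. A long run might learn a preconditioner, build control variates, or combine cheap and expensive levels, and an estimator need not produce samples at all. The cost of accuracy $\varepsilon$ could therefore conceivably be close to the sum $\sqrt\kappa+\varepsilon^{-2}$.

We prove that in high dimension the two costs multiply. For every method with a budget of $N$ evaluations, there is a model on which its ESS is at most of order $1+N/\sqrt\kappa$. This remains true if the method starts in stationarity and can use the exact proximal operators and split Gibbs conditionals of both the likelihood and the prior. For the marginal variances of Gaussian models the bound is sharp up to an absolute constant.

Section \ref{sec:problem} specifies the models and the admissible methods, and reviews known lower bounds. Section \ref{sec:lower} presents our lower bounds and the construction behind them. Section \ref{sec:upper} gives a matching method for Gaussian variances and compares it with SK-ROCK. Section \ref{sec:discussion} discusses limitations and open questions. The proofs are in Appendices \ref{app:law}--\ref{app:upper}.

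\section{Problem statement}\label{sec:problem}
\subsection{Models and quantities of interest}
As in \cite{source}, we consider posterior densities on $\mathbb R^d$ of the form
\[
\pi(x)\propto e^{-f(x)-g(x)},
\]
where the likelihood term $f$ and the prior term $g$ are convex. Let $\mathcal L(d,\kappa)$ be the set of such pairs that are twice continuously differentiable and satisfy
\[
I\preceq\nabla^2(f+g)\preceq\kappa I .
\]
Let $\mathcal G(d,\kappa)$ be the subset in which $f$ and $g$ are quadratic, so that $\pi$ is Gaussian. The lower Hessian bound fixes the unit of length. By the Brascamp--Lieb inequality, it ensures that no direction has posterior variance larger than one.

We study the vector $v$ of marginal variances $v_i=\Var_\pi(x_i)$ and the posterior mean of a single coordinate. For an estimator $\hat J$ of $\E_\pi\phi$ we define
\begin{equation}\label{eq:ess}
\mathrm{ESS}=\frac{\Var_\pi(\phi)}{\E(\hat J-\E_\pi\phi)^2}.
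\end{equation}
This is the number of independent samples whose average has the same mean square error. For a stationary chain with invariant law $\pi$, it is the finite-run form of the autocorrelation formula used in \cite{source}. In general it also accounts for bias.

\subsection{Bayesian computation with a limited budget}
\subsubsection{Admissible methods}
A method is told $d$, $\kappa$ and the whole function $g$, so all operations involving only the prior are free. It accesses $f$ through \emph{evaluations}. In one evaluation it chooses $x\in\mathbb R^d$ and $\lambda>0$ and receives, as it prefers, either
\begin{enumerate}
\item $f(x)$, $\nabla f(x)$ and $\prox_f^\lambda(x)=\arg\min_z\{f(z)+\|z-x\|^2/2\lambda\}$, or
\item an exact draw from the density proportional to $z\mapsto\exp\{-f(z)-\|z-x\|^2/2\lambda\}$.
\end{enumerate}
An \emph{$(M,N)$-method} is a measurable randomised procedure that receives $M$ independent samples from $\pi$, makes at most $N$ adaptively chosen evaluations, and returns an estimate. Its memory and arithmetic are unrestricted.

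This class contains MYULA \cite{myula}, SK-ROCK, Hamiltonian methods and their Metropolised versions. It contains split Gibbs samplers with an isotropic quadratic coupling between two copies of $x$ \cite{sgs,sgs2}, and implicit methods \cite{imla} whose inner iterations are counted. Any adaptation or post-processing is allowed. A chain started in stationarity corresponds to $M=1$.

\subsubsection{Known limits}
Chewi et al.\ \cite{chewi} proved that one Gaussian sample requires $\widetilde\Omega(\min\{\sqrt\kappa\log d,d\})$ gradient queries. For non-Gaussian targets, Zhou and Suzuki \cite{zhou} recently obtained a stronger dependence on the dimension at constant condition number. Lower bounds of Monte Carlo type are known for normalising constants \cite{ge} and for the diagonal of a matrix that is accessed by multiplication \cite{amsel}, but they do not grow with $\kappa$. The closest multiplicative bound that we know of is due to Simchowitz, El Alaoui and Recht \cite{simchowitz}, and concerns the cost of computing several leading eigenvectors. Lower bounds that allow proximal operators are known in optimisation \cite{woodworth}. We are not aware of an earlier bound of order $\sqrt\kappa/\varepsilon^2$ for posterior moments, even for methods that use only gradients.

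We borrow from \cite{braverman,chewi} the strategy of choosing a rotationally invariant random matrix whose unexplored part has an explicit conditional law. We use a Haar unitary matrix where Braverman et al.\ \cite{braverman} use a Wishart matrix. This choice bounds the condition number deterministically and makes a proximal step no more informative than a gradient.

\section{Proposed lower bounds}\label{sec:lower}
\subsection{Computational complexity}
Both results are expressed in terms of the combined budget
\[
\B=1+M+\frac{N}{\sqrt\kappa}.
\]
Infima are taken over all $(M,N)$-methods.

\begin{theorem}\label{thm:var}
There are absolute constants $c,C>0$ such that, for all $\kappa\ge4$, all integers $M,N\ge0$ and all $d\ge C(1+M+N)$,
\[
\frac{c}{\B}\le\inf_{\hat v}\ \sup_{(f,g)\in\mathcal G(d,\kappa)}\frac{\E\|\hat v-v\|^2}{\|v\|^2}\le\frac{C}{\B}.
\]
The upper bound holds in every dimension and uses only samples and gradients.
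\end{theorem}

Some restriction on $d$ is necessary, because $d+1$ gradients determine a Gaussian model. Together with this observation, the theorem gives the complexity in every dimension.

\begin{corollary}
There is an absolute constant $\varepsilon_0>0$ with the following property. For $d\ge1$, $\kappa\ge4$ and $0<\varepsilon\le\varepsilon_0$, the least $N\ge1$ for which some $(0,N)$-method achieves $\E\|\hat v-v\|^2\le\varepsilon^2\|v\|^2$ throughout $\mathcal G(d,\kappa)$ is within absolute constant factors of
\[
\min\{d,\ \sqrt\kappa/\varepsilon^{2}\}.
\]
\end{corollary}
Indeed, a successful method must have either $C(1+N)>d$ or $1+N/\sqrt\kappa\ge c/\varepsilon^2$.

The mean of a Gaussian model can be found by optimisation, with an error that decays exponentially in $N/\sqrt\kappa$. For log-concave models the mean is subject to the same limit as the variances.

\begin{theorem}\label{thm:mean}
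There are absolute constants $c,C>0$ such that, for all $\kappa\ge4$, all integers $M,N\ge0$ and all $d\ge C(1+M+N)$,
\[
\inf_{\hat m}\ \sup_{(f,g)\in\mathcal L(d,\kappa)}\E(\hat m-\E_\pi x_d)^2\ge\frac{c}{\B}.
\]
\end{theorem}

In the models used to prove Theorem \ref{thm:mean}, the variance of $x_d$ lies in $[3/5,1]$, so $x_d$ is a slow component. In terms of \eqref{eq:ess}, its worst-case ESS is $\mathcal O(\B)$. Theorem \ref{thm:var} gives the same ceiling for the second central moment of some pixel of a Gaussian model.

Both lower bounds are proved with a single prior $g$, depending on $d,\kappa,M,N$, and with likelihood terms
\begin{equation}\label{eq:form}
f(x)=\|Hx\|^2/2\sigma^2,\qquad HH^\top=I .
\end{equation}
Operators with orthonormal rows also arise in the tomography model of \cite{source}. For \eqref{eq:form}, our proofs remain valid if an evaluation may instead return a product with $H$ or $H^\top$.

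\subsection{A family of hard models}
Let $\beta>0$ be a small absolute constant, to be fixed in the proofs. Set
\[
\tau=\min\Big\{\sqrt{\kappa/2},\ 2+\frac{N}{M+1}\Big\},\qquad
n=\Big\lceil\frac{N+(M+1)\tau}{\beta}\Big\rceil .
\]
Then $\sqrt2\le\tau\le\sqrt{\kappa/2}$, and
\begin{equation}\label{eq:sizes}
N+(M+1)\tau\le\beta n,\qquad n\le\frac3\beta(1+M+N),\qquad \frac n\tau\le\frac4\beta\,\B .
\end{equation}
We identify $\mathbb R^{4n}$ with the set of pairs $x=(a,b)\in\mathbb C^n\times\mathbb C^n$. For a unitary $n\times n$ matrix $U$, define
\begin{equation}\label{eq:model}
f_U(x)=\frac{\tau^2-1}{8}\|b-Ua\|^2,\qquad
g_0(x)=\frac{\tau^2-1}{8}\|b-a\|^2+\frac12\|x\|^2 .
\end{equation}
The function $f_U$ has the form \eqref{eq:form}, with $H=(-U\ \ I)/\sqrt2$ and $\sigma^{-2}=(\tau^2-1)/2$. The Gaussian law $\gamma_U\propto e^{-f_U-g_0}$ has precision matrix
\[
A_U=\frac{\tau^2+1}{2}I-\frac{\tau^2-1}{4}
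\begin{pmatrix}0&I+U^*\\ I+U&0\end{pmatrix},
\]
whose spectrum lies in $[1,\tau^2]$. Both diagonal blocks of $A_U^{-1}$ equal $\psi(U)/\tau$, where $\psi$ is the Poisson kernel
\begin{equation}\label{eq:poisson}
\psi(z)=\frac{1-\rho^2}{|1-\rho z|^2}=1+2\re\sum_{j\ge1}\rho^jz^j\quad(|z|=1),
\qquad \rho=\Big(\frac{\tau-1}{\tau+1}\Big)^2 .
\end{equation}
To see this, diagonalise $U$. At an eigenvalue $z$, both the Schur complement and $\tau/\psi(z)$ are affine in $\re z$, and they agree at $z=\pm1$. The marginal variances of $\gamma_U$ are therefore the numbers $\psi(U)_{ii}/\tau$, each repeated four times.

We write $\langle\varphi\rangle$ for the average of a function $\varphi$ over the unit circle. For an absolute constant $c_0\in(0,1)$ and all $\tau\ge\sqrt2$,
\begin{equation}\label{eq:elem}
\begin{gathered}
\langle\psi\rangle=1,\qquad 0<\psi\le\frac{\tau+\tau^{-1}}2\le\tau,\qquad \frac{\rho}{1-\rho^2}\le\frac\tau8,\\
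\rho^{2\tau}\ge c_0,\qquad \nu:=\langle(\psi-1)^2\rangle=2\sum_{j\ge1}\rho^{2j}\ge c_0\tau .
\end{gathered}
\end{equation}
The third estimate follows from $\rho^{-1}-\rho=8\tau(\tau^2+1)/(\tau^2-1)^2$. The fourth holds because $\rho^{2\tau}$ is positive, is continuous in $\tau$, and tends to $e^{-8}$. The last follows by keeping the terms with $j\le\tau$. From now on we assume that $\beta\le c_0/100$.

\subsection{What a method can learn}
Call a product with $U$ or $U^*$ a \emph{probe}. Two probes suffice to apply the projector
\[
Px=H^*Hx=\tfrac12(a-U^*b,\ b-Ua).
\]
One application of $P$ reproduces either kind of evaluation. With $\theta=\lambda/(\lambda+\sigma^2)$ we have $f_U(x)=\|Px\|^2/2\sigma^2$, $\nabla f_U(x)=Px/\sigma^2$ and $\prox^\lambda_{f_U}(x)=x-\theta Px$. For a standard Gaussian vector $\xi$, the split Gibbs draw is
\[
x+\sqrt\lambda\,\xi-P\big(\theta x+(1-\sqrt{1-\theta})\sqrt\lambda\,\xi\big).
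\]
We may thus replace the $N$ evaluations by $2N$ probes, and include the vectors $\xi$ in the random seed of the method.

Suppose that $U$ is known on a subspace $D_t$ of dimension $t$. Let $\Pi_t$ be the orthogonal projector onto $D_t^\perp$, and let $V_t=U(I-\Pi_t)$ be the known part of $U$. A probe is informative only through the component of its argument orthogonal to $D_t$, or to $UD_t$ for a product with $U^*$. If that component vanishes, we probe some new direction instead. Each probe then produces unit vectors $w\perp D_t$ and $w'=Uw\perp UD_t$, one chosen and the other observed, and
\begin{equation}\label{eq:update}
D_{t+1}=D_t\oplus\mathbb Cw,\qquad V_{t+1}=V_t+w'w^* .
\end{equation}

It remains to choose the law of $U$. Let $g$ be any fixed strongly convex prior term, possibly involving further coordinates, and let $Z(U)=\int e^{-f_U-g}$. We draw $U$ with density proportional to $Z(U)^M$ with respect to Haar measure. Along with the samples $x^1,\dots,x^M$, we reveal the products $Ua^1,\dots,Ua^M$ with their $a$-components. The method therefore starts from $D_M=\operatorname{span}(a^1,\dots,a^M)$, which almost surely has dimension $M$. For $t\ge M$, let $\F_t$ be the $\sigma$-field generated by this information, the seed and the first $t-M$ probes. The output of the method is $\F_{M+2N}$-measurable.

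\begin{proposition}\label{prop:flat}
For any adaptive choice of probes and any $M\le t\le n$, the conditional law of $U-V_t$ given $\F_t$ is that of a uniformly distributed isometry from $D_t^\perp$ onto $(UD_t)^\perp$. For every continuous function $\varphi$ on the unit circle,
\begin{equation}\label{eq:flat}
\E\big[\tr(\Pi_t\varphi(U))\mid\F_t\big]=(n-t)\langle\varphi\rangle .
\end{equation}
If moreover $\varphi\ge0$, then
\begin{equation}\label{eq:exchange}
\E\tr\big((I-\Pi_t)\varphi(U)\big)\le(t-M)\langle\varphi\rangle+M\max\varphi .
\end{equation}
\end{proposition}

This result explains the form of $\B$. The slow directions of $\gamma_U$ correspond to eigenvalues of $U$ in an arc of length about $1/\tau$. Take $\varphi$ close to the indicator of this arc. By \eqref{eq:exchange}, an exact sample uncovers at most one slow direction, whereas a probe uncovers on average only about $1/\tau$ of one, however it is chosen.

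We also need to control the total posterior variance, which equals $4\Lambda/\tau$ with $\Lambda=\tr\psi(U)$.

\begin{proposition}\label{prop:trace}
In the setting above, the following statements hold.
\begin{enumerate}
\item There is a matrix $U_0$, which given $\F_M$ is Haar unitary of size $n-M$, such that $\Lambda\le\tr\psi(U_0)+5M\tau$. Moreover, $\E\Lambda^2\le(1+5\beta)^2n^2$.
\item For any adaptive choice of probes, $\E\Var(\Lambda\mid\F_{M+2N})\ge c_0\tau^2/12$.
\end{enumerate}
\end{proposition}

These propositions are proved in Appendices \ref{app:law} and \ref{app:trace}. The lower bounds are deduced in Appendices \ref{app:var} and \ref{app:mean}.

\section{Attaining the bound for Gaussian models}\label{sec:upper}
\subsection{A scheme without asymptotic bias}
The upper bound can be obtained with a known integrator. Algorithm \ref{alg} is a form of the Leimkuhler--Matthews splitting \cite{lm}, which has the exact position marginal for Gaussian targets, with Polyak's heavy-ball tuning. Accelerated Gaussian samplers without bias are also constructed in \cite{fox}. We include an analysis because we need a bound with no logarithmic burn-in.

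\begin{algorithm}[ht]
\caption{Marginal variances of a Gaussian model with potential $\Phi=f+g$}\label{alg}
\begin{algorithmic}
\STATE \textbf{Set} $h=2/\sqrt{\kappa+1}$, $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, $X_0=p_0=0$
\FOR{$j=0:N-1$}
\STATE $Y_j=X_j+\frac h2p_j$
\STATE $p'=p_j-h\,(\nabla\Phi(Y_j)-\nabla\Phi(0))$
\STATE $X_{j+1}=Y_j+\frac h2p'$
\STATE $p_{j+1}=q^2p'+\sqrt{1-q^4}\,\xi_{j+1}$, with $\xi_{j+1}\sim\mathcal N(0,I)$
\ENDFOR
\STATE \textbf{Return} $\hat v_i=N^{-1}\sum_{j=0}^{N-1}Y_{j,i}^2$ for $i=1,\dots,d$
\end{algorithmic}
\end{algorithm}

Since $Y_0=0$, the algorithm uses $N$ gradients in total.

\begin{proposition}\label{prop:upper}
Let $\kappa>1$ and $N\ge1$. For every model in $\mathcal G(d,\kappa)$ and every $i$, Algorithm \ref{alg} satisfies
\[
\E(\hat v_i-v_i)^2\le\frac{10\sqrt\kappa}{N}\,v_i^2 .
\]
\end{proposition}

The estimate $\hat v=0$ has relative mean square error $1$, and the sample variance of $M\ge2$ exact samples has relative mean square error $2/(M-1)$. The best of these three methods gives the upper bound of Theorem \ref{thm:var}.

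\subsection{Comparison with SK-ROCK}
The empirical variances of the SK-ROCK chain do not attain this rate uniformly. Consider a centred eigendirection with precision $\ell$. By \cite{skrock,source}, the scheme with $s$ stages and step $\delta$ reads $X_{k+1}=R_1X_k+\sqrt{2\delta}R_2\xi_{k+1}$, where
\[
R_1=\frac{T_s(\omega_0-y)}{T_s(\omega_0)},\qquad
R_2=\Big(1-\frac y2\Big)\frac{T_s'(\omega_0-y)}{T_s'(\omega_0)},\qquad y=\omega_1\delta\ell .
\]
Here $T_s$ is the Chebyshev polynomial of the first kind, $\omega_0=1+\eta/s^2$ and $\omega_1=T_s(\omega_0)/T_s'(\omega_0)$.

\begin{proposition}\label{prop:skrock}
Let $\kappa\ge4$ and $\eta=0.05$. Let $s\ge1$ and $\delta>0$ be such that $|R_1|\le1$ at $\ell=\kappa$. Then there is $\ell\in[1,\kappa]$ for which the chain started at the mode satisfies $\E X_k^2\le1/(2\ell)$ for all $k\le\kappa/20$.
\end{proposition}

For a diagonal model, pixels with this precision have their variance underestimated, in expectation, by at least one half during the first $\kappa/20$ iterations. This is consistent with \cite{source}, whose complexity statement assumes negligible bias. For Gaussian variance maps, one can therefore improve on SK-ROCK in the worst case as far as the rate of Proposition \ref{prop:upper}, and in high dimension no further.

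\section{Discussion and conclusion}\label{sec:discussion}
We have shown that, for the marginal variances of high-dimensional Gaussian models, $\sqrt\kappa$ evaluations of the likelihood term have the same minimax value as one exact sample, up to constants. The lower bound extends to the posterior mean of log-concave models. Splitting, adaptive preconditioning and variance reduction therefore cannot give a worst-case ESS of larger order than $1+N/\sqrt\kappa$, even from a stationary start.

These results have limitations. They require the dimension to exceed a multiple of the budget, and we have not optimised the constants, so they do not give useful numerical bounds for the experiments of \cite{source}. They do not cover methods that read the entries of $H$, or that exploit structure shared by the likelihood and the prior, such as a common Fourier basis. On particular models, splitting can be very effective \cite{sgs2}.

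We also leave two questions open. We have not proved an upper bound matching Theorem \ref{thm:mean}, and the acceleration of splittings such as Algorithm \ref{alg} should not be expected to extend beyond Gaussian targets \cite{bourabee}. In addition, the prior in that theorem is designed for the proof. It would be interesting to know whether the same bound holds for $\ell_1$ or total-variation priors.

\appendix
\section{The unexplored part of the model}\label{app:law}
We prove Proposition \ref{prop:flat}. The factor $Z(U)^M$ cancels the normalising constants of the samples. Hence the joint density of $(U,x^1,\dots,x^M)$ with respect to Haar and Lebesgue measure is proportional to
\[
\prod_{l=1}^M e^{-f_U(x^l)-g(x^l)},
\]
which depends on $U$ only through $Ua^1,\dots,Ua^M$.

Consider the reference law under which $U$ is Haar distributed and the $x^l$ are standard Gaussian vectors independent of $U$. The density of our law with respect to this one is positive and $\F_M$-measurable. The two laws therefore have the same conditional distributions given $\F_t$, for every $t\ge M$. Under the reference law, revealing the vectors $Ua^l$ amounts to $M$ ordinary probes.

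Now, a uniform isometry, or its inverse, maps a given unit vector to a uniform unit vector. Given this image, the restriction to the orthogonal complements is again a uniform isometry. The first claim follows by induction on $t$, using \eqref{eq:update}.

In particular, for $|\omega|=1$ the matrix $V_t+\omega(U-V_t)$ has the same conditional law as $U$. Its $j$th power is a polynomial in $\omega$ with constant term $V_t^j$. Averaging over $\omega$ gives
\begin{equation}\label{eq:powers}
\E[U^j\mid\F_t]=V_t^j,\qquad j\ge0 .
\end{equation}
Since $V_t\Pi_t=0$, we obtain $\E[\tr(\Pi_tU^j)\mid\F_t]=0$ for $j\ge1$. Complex conjugation gives the same for $j\le-1$. This proves \eqref{eq:flat} for trigonometric polynomials, and uniform approximation gives the general case.

Finally, write $I-\Pi_t=(\Pi_M-\Pi_t)+(I-\Pi_M)$. By \eqref{eq:flat}, the first term contributes $(t-M)\langle\varphi\rangle$ to the left side of \eqref{eq:exchange}. The second is a projector of rank $M$, and contributes at most $M\max\varphi$. \qed

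\section{The total posterior variance}\label{app:trace}
We prove Proposition \ref{prop:trace}, starting from a known formula. If $W$ is the $p\times p$ corner of a Haar unitary matrix of size $p+M$, then for $j\ge1$
\begin{equation}\label{eq:corner}
\E|\tr W^j|^2=\sum_{i=\max\{p-j,0\}}^{p-1}\ \prod_{l=i+1}^{i+j}\frac{l}{l+M}.
\end{equation}
For $M=0$ this is the identity $\E|\tr W^j|^2=\min\{j,p\}$ \cite{de}. For $M\ge1$, the eigenvalues of $W$ have density proportional to $\prod_{i<l}|z_i-z_l|^2\prod_i(1-|z_i|^2)^{M-1}$ on the unit disc \cite{zs}. They thus form a determinantal process whose kernel $K$ is the projector onto polynomials of degree less than $p$, for the weight $(1-|z|^2)^{M-1}$. The variance of $\sum_iz_i^j$ is the squared Hilbert--Schmidt norm of $(I-K)z^jK$. The monomials are orthogonal, with $\|z^l\|^2/\|z^{l-1}\|^2=l/(l+M)$, and this gives \eqref{eq:corner}.

The law of $W$ is invariant under multiplication by a phase. Therefore
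\begin{equation}\label{eq:series}
\Var\Big(2\re\sum_{j\ge1}\rho^j\tr W^j\Big)=2\sum_{j\ge1}\rho^{2j}\,\E|\tr W^j|^2 .
\end{equation}

\paragraph{Upper bounds.}
Choose an $\F_M$-measurable subspace $J\supseteq D_M+UD_M$ of dimension $2M$. Extend $V_M|_{D_M}$ to an $\F_M$-measurable unitary matrix $Q$ that is the identity on $J^\perp$. By Proposition \ref{prop:flat}, $Q^*U=I_{D_M}\oplus U_0$, where $U_0$ is conditionally Haar distributed on $D_M^\perp$.

The matrix $U-Q^*U$ has rank at most $2M$, and $\psi(U)=(I-\rho U)^{-1}+(I-\rho U^*)^{-1}-I$. Hence $\psi(U)-\psi(Q^*U)$ has rank at most $4M$. Its norm is at most $\tau$, because $0\le\psi\le\tau$. The block $I_{D_M}$ contributes at most $M\tau$ to $\tr\psi(Q^*U)$, so $\Lambda\le\tr\psi(U_0)+5M\tau$.

The variable $\tr\psi(U_0)$ has mean $n-M$. By \eqref{eq:corner} and \eqref{eq:series} without truncation, its variance is at most $2\rho^2/(1-\rho^2)^2\le\tau^2$. Since $\Lambda\ge0$, \eqref{eq:sizes} gives
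\[
(\E\Lambda^2)^{1/2}\le n+(5M+1)\tau\le(1+5\beta)n .
\]

\paragraph{The variance left by the samples.}
Let $P_J$ be the projector onto $J$, and let $W=(I-P_J)U(I-P_J)$. As an operator on $J^\perp$, this is a corner of $U_0$ of size $p=n-2M\ge n/2$.

For $|\omega|=1$, the unitary matrix $\Omega=I-P_J+\omega P_J$ preserves both $D_M^\perp$ and $(UD_M)^\perp$. Replacing $U$ by $V_M+\Omega(U-V_M)\Omega$ therefore preserves its conditional law, and it leaves $W$ unchanged. The new matrix is a polynomial in $\omega$ with constant term $V_M+W$, and $V_MW=WV_M=0$. Averaging over $\omega$ gives
\[
\E[U^j\mid\F_M,W]=V_M^j+W^j,\qquad j\ge1 .
\]
Consequently, $\Var(\Lambda\mid\F_M)$ is at least the quantity in \eqref{eq:series}.

For $1\le j\le\tau$, \eqref{eq:sizes} gives $j\le p/2$ and $2Mj/p\le1$. Every factor in \eqref{eq:corner} is then at least $e^{-2M/p}$, so $\E|\tr W^j|^2\ge j/e$. By \eqref{eq:elem},
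\begin{equation}\label{eq:initial}
\Var(\Lambda\mid\F_M)\ge\frac{2c_0}{e}\sum_{1\le j\le\tau}j\ge\frac{c_0\tau^2}{6}.
\end{equation}

\paragraph{The variance removed by a probe.}
By \eqref{eq:poisson} and \eqref{eq:powers},
\[
\Lambda_t:=\E[\Lambda\mid\F_t]=2\re\tr(I-\rho V_t)^{-1}-n .
\]
For unit vectors $w\perp D_t$ and $w'\perp UD_t$, define
\[
\zeta(z)=z\,w^*(I-zV_t)^{-1}w',\qquad |z|<1 .
\]
This is an entry of the characteristic function of a partial isometry, in the sense of \cite{nagy}. Its derivative is $\zeta'(z)=w^*(I-zV_t)^{-2}w'$. The Sherman--Morrison formula applied to \eqref{eq:update} gives
\[
\Lambda_{t+1}-\Lambda_t=2\re\frac{\rho\,\zeta'(\rho)}{1-\zeta(\rho)} .
\]

The vector $y=(I-zV_t)^{-1}w'$ satisfies $y=w'+zV_ty$, and the two terms on the right are orthogonal. Thus $\|y\|^2=1+|z|^2\|(I-\Pi_t)y\|^2$, which implies $\|\Pi_ty\|\le1$. Hence $|\zeta(z)|\le|z|$, and the Schwarz--Pick lemma gives
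\begin{equation}\label{eq:pick}
|\zeta'(\rho)|\le\frac{1-|\zeta(\rho)|^2}{1-\rho^2}.
\end{equation}

Given $\F_t$, one of $w,w'$ is fixed and the other is uniform on the unit sphere of a complex space of dimension $n-t$. Both $\zeta=\zeta(\rho)$ and $\zeta'=\zeta'(\rho)$ are linear, or both are conjugate linear, in this random vector. The bounds above hold on the whole sphere, so
\[
\E[|\zeta|^2\mid\F_t]\le\frac1{n-t},\qquad
\E[|\zeta'|^2\mid\F_t]\le\frac1{(n-t)(1-\rho^2)^2}.
\]
We first average over the phase of the random vector, and then use \eqref{eq:pick} and \eqref{eq:elem}:
\begin{align*}
\E(\Lambda_{t+1}-\Lambda_t)^2
&=2\rho^2\,\E\frac{|\zeta'|^2}{1-|\zeta|^2}
=2\rho^2\,\E\Big[|\zeta'|^2+\frac{|\zeta|^2|\zeta'|^2}{1-|\zeta|^2}\Big]\\
&\le\frac{4\rho^2}{(n-t)(1-\rho^2)^2}\le\frac{\tau^2}{16(n-t)} .
\end{align*}
For $t<M+2N$ we have $n-t\ge n/2$. The $2N$ martingale increments therefore have total variance at most $N\tau^2/4n\le\beta\tau^2\le c_0\tau^2/12$. Subtracting this from \eqref{eq:initial} proves the second statement. \qed

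\section{Lower bound for the marginal variances}\label{app:var}
We first take $d=4n$ and $g=g_0$. Put $t=M+2N$, $B=\psi(U)-I$ and $s_i=\psi(U)_{ii}$. Choose an $\F_t$-measurable subspace $S\supseteq D_t+UD_t$ of dimension $2t\le4\beta n$. Let $\Pi$ be the projector onto $S^\perp$, let $m=n-2t\ge n/2$ be its rank, and let $B'=\Pi B\Pi$.

\paragraph{Rotating the unexplored subspace.}
Given $\F_t$, let $O$ be a uniform unitary matrix that fixes $S$ pointwise, independent of $U$. It satisfies $O^*V_tO=V_t$ and preserves $D_t^\perp$ and $(UD_t)^\perp$. By Proposition \ref{prop:flat}, $O^*UO$ and $U$ have the same conditional law. So $s_i$ has the conditional law of $1+(Oe_i)^*B(Oe_i)$, where
\[
Oe_i=(I-\Pi)e_i+\|\Pi e_i\|\,\vartheta
\]
and $\vartheta$ is uniform on the unit sphere of $S^\perp$.

For fixed $U$, the terms that are linear and quadratic in $\vartheta$ are uncorrelated. The fourth moments of the complex sphere give
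\begin{equation}\label{eq:sphere}
\E_\vartheta(\vartheta^*B'\vartheta)^2=\frac{\tr B'^2+(\tr B')^2}{m(m+1)},\qquad
\Var_\vartheta(\vartheta^*B'\vartheta)=\frac{\tr B'^2-(\tr B')^2/m}{m(m+1)} .
\end{equation}
Also, $\sum_i\|\Pi e_i\|^4\ge m^2/n$ by the Cauchy--Schwarz inequality. The law of total variance now yields
\begin{equation}\label{eq:rotate}
\sum_{i=1}^n\E\Var(s_i\mid\F_t)\ge\frac1{2n}\,\E\Big[\tr B'^2-\frac{(\tr B')^2}{m}\Big].
\end{equation}

\paragraph{Most slow directions remain unexplored.}
Continue the method by probing an orthonormal basis of $S\cap D_t^\perp$, so that $D_{2t}=S$ and $\Pi_{2t}=\Pi$. Writing $B$ in blocks shows that
\[
\tr B'^2\ge\tr(\Pi B^2)-\tr((I-\Pi)B^2).
\]
We apply \eqref{eq:flat} and \eqref{eq:exchange} to $\varphi=(\psi-1)^2\le\tau^2$, and then use \eqref{eq:sizes}:
\[
\E\tr B'^2\ge(n-4t)\nu-M\tau^2\ge(1-8\beta)n\nu-\beta n\tau .
\]
Next, $\tr B'=\tr(\Pi\psi(U))-m$. The variable $\tr(\Pi\psi(U))$ lies in $[0,\Lambda]$ and has mean $m$, by \eqref{eq:flat}. Proposition \ref{prop:trace} therefore gives
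\[
\E(\tr B')^2\le\E\Lambda^2-m^2\le\big((1+5\beta)^2-(1-4\beta)^2\big)n^2\le20\beta n^2 .
\]
Since $\nu\ge c_0\tau\ge c_0$ and $\beta\le c_0/100$, the expectation on the right of \eqref{eq:rotate} is at least $(1-8\beta-41\beta/c_0)n\nu\ge n\nu/2$. Thus
\begin{equation}\label{eq:num}
\sum_{i=1}^n\E\Var(s_i\mid\F_t)\ge\nu/4 .
\end{equation}

\paragraph{Normalisation.}
The constant $Z(U)$ depends only on the spectrum of $U$, so the law of $U$ is invariant under unitary conjugation. The first formula in \eqref{eq:sphere}, applied to $\psi(U)\succeq0$ in dimension $n$, gives
\begin{equation}\label{eq:den}
\sum_{i=1}^n\E s_i^2=\frac{\E[\tr(\psi(U)^2)+\Lambda^2]}{n+1}\le\frac{2\,\E\Lambda^2}{n}\le3n .
\end{equation}

\paragraph{General dimension.}
By \eqref{eq:sizes}, the hypothesis of the theorem ensures that $d\ge4n$ when $C$ is large enough. Take $k=\lfloor d/4n\rfloor$ independent copies of the random model. Give each of the remaining coordinates, which number fewer than $4n$, an independent Gaussian prior with variance $1/\tau$ and no likelihood term.

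One evaluation of the product model uses at most one evaluation of each copy. For any given copy, the other copies and their samples may be included in the seed, so \eqref{eq:num} applies to it. By \eqref{eq:num} and \eqref{eq:den}, every method satisfies, on average over the models,
\[
\E\|\hat v-v\|^2\ge\frac{k\nu}{\tau^2},\qquad
\E\|v\|^2\le\frac{12kn+4n}{\tau^2}\le\frac{16kn}{\tau^2}.
\]
Its worst-case relative mean square error is at least the ratio of these averages. By \eqref{eq:elem} and \eqref{eq:sizes}, this ratio is at least $\nu/16n\ge c_0\beta/(64\B)$. This proves the lower bound of Theorem \ref{thm:var}. \qed

\section{Lower bound for the posterior mean}\label{app:mean}
We add to \eqref{eq:model} a real coordinate $u$ whose posterior mean records $\Lambda$. Put $r=2n/\tau$, so that $r\ge2/\beta$, and write
\[
\mathcal E(x)=\tfrac12\|x\|^2,\qquad \mu=\E_{\gamma_U}\mathcal E=2\Lambda/\tau .
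\]

\paragraph{The prior.}
Fix a smooth odd function $\chi$ with $0\le\chi'\le1$, such that $\chi(y)=y$ for $|y|\le10$ and $\chi'(y)=0$ for $|y|\ge12$. For $0<\alpha\le1/12$, define
\[
F(x)=\alpha\sqrt r\,\chi(\mathcal E(x)/r),\qquad
\chi_r(u)=\sqrt r\,\chi(u/\sqrt r),\qquad
G(x,u)=\tfrac12u^2-F(x)\chi_r(u)+\tfrac12F(x)^2 .
\]
The derivatives of $F$ vanish unless $\|x\|^2\le24r$. Hence, with absolute implied constants,
\begin{gather*}
|F|\le12\alpha\sqrt r\le\sqrt r,\qquad \|\nabla F\|=\mathcal O(\alpha),\qquad \|\nabla^2F\|=\mathcal O(\alpha/\sqrt r),\\
|\chi_r|\le12\sqrt r,\qquad |\chi_r'|\le1,\qquad |\chi_r''|=\mathcal O(1/\sqrt r).
\end{gather*}
It follows that the Hessian of $G-u^2/2$ has operator norm $\mathcal O(\alpha)$, uniformly in $n$ and $r$. Fix an absolute constant $\alpha$ for which this norm is at most $1/4$.

Then $g=g_0+G$ is strongly convex and does not depend on $U$, and the Hessian of $f_U+g$ has spectrum in $[3/4,\tau^2+1/4]$. After multiplying all coordinates by $\sqrt3/2$, the model belongs to $\mathcal L(4n+1,\kappa)$, because $(4\tau^2+1)/3\le2\tau^2\le\kappa$. In these units the second derivative of the potential in $u$ is at most $5/3$, so the Cram\'er--Rao inequality gives $\Var_\pi(u)\ge3/5$. The rescaling multiplies squared errors by $3/4$, and we work without it below.

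\paragraph{The mean of $u$.}
For $|u|\le10\sqrt r$ we have $G=(u-F)^2/2$. For $|u|>10\sqrt r$ we have $|F|\le|u|/10$ and $|\chi_r(u)|\le|u|$, so both $G$ and $(u-F)^2/2$ are at least $u^2/4$. Uniformly in $x$, therefore,
\[
\int e^{-G}\,du=\sqrt{2\pi}+\mathcal O(e^{-25r}),\qquad
\int ue^{-G}\,du=\sqrt{2\pi}\,F(x)+\mathcal O(e^{-25r}).
\]
Integrating against $\gamma_U$ shows that $\bar u=\E_\pi u$ equals $\E_{\gamma_U}F+\mathcal O(\sqrt r\,e^{-25r})$. Since $0\le\mathcal E-r\chi(\mathcal E/r)\le(\mathcal E-10r)_+$, we obtain
\begin{equation}\label{eq:link}
\Big|\frac{\sqrt r}{\alpha}\,\bar u-\mu\Big|\le\E_{\gamma_U}(\mathcal E-10r)_++\mathcal O(re^{-25r}).
\end{equation}

\paragraph{The truncation error.}
The covariance eigenvalues $\sigma_j^2$ of $\gamma_U$ are at most one. Hence
\[
\E_{\gamma_U}e^{\mathcal E/2}=\prod_j(1-\sigma_j^2/2)^{-1/2}\le\exp\Big(\tfrac12\sum_j\sigma_j^2\Big)=e^\mu .
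\]
Let $\varphi=2\psi/\tau$. By \eqref{eq:elem} it takes values in $[0,3/2]$, so $e^\varphi\le1+3\varphi$.

The Heine--Szeg\H{o} identity \cite{bd} states that $\E\exp\tr\varphi(U_0)$ is the determinant of the Toeplitz matrix of size $n-M$ with symbol $e^\varphi$. This matrix is positive definite, with diagonal entries $\langle e^\varphi\rangle\le1+6/\tau$. Hadamard's inequality bounds its determinant by $(1+6/\tau)^n\le e^{3r}$.

By Proposition \ref{prop:trace}, $\mu\le\tr\varphi(U_0)+10M$, and $10M\le5\beta r\le r$ by \eqref{eq:sizes}. Thus $\E e^\mu\le e^{4r}$. Using $y_+^2\le8e^{y/2}$, we get
\[
\E\,\E_{\gamma_U}(\mathcal E-10r)_+^2\le8e^{-5r}\,\E e^\mu\le8e^{-r}.
\]
By Jensen's inequality, the left side of \eqref{eq:link} has $L^2$ norm $\mathcal O(e^{-r/2})$. As $r\ge2/\beta$, we can fix $\beta$ so small that this norm is at most $\frac12\sqrt{c_0/3}$.

\paragraph{Conclusion.}
Any estimate $\hat m$ of $\bar u$ is $\F_{M+2N}$-measurable. The second part of Proposition \ref{prop:trace} therefore gives
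\[
\E\Big(\frac{\sqrt r}{\alpha}\,\hat m-\mu\Big)^2\ge\frac4{\tau^2}\,\E\Var(\Lambda\mid\F_{M+2N})\ge\frac{c_0}3 .
\]
By the triangle inequality and \eqref{eq:sizes},
\[
\E(\hat m-\bar u)^2\ge\frac{\alpha^2c_0}{12r}\ge\frac{\alpha^2c_0\beta}{96\,\B}.
\]
This is an average over $U$, so it also bounds the worst case from below. For $d>4n+1$, we add independent standard Gaussian coordinates through the prior and keep $u$ as the last coordinate. This proves Theorem \ref{thm:mean}. \qed

\section{Analysis of the two Gaussian schemes}\label{app:upper}
\paragraph{Proof of Proposition \ref{prop:upper}.}
The algorithm decouples along the eigenvectors of $\nabla^2\Phi$. For an eigenvalue $\ell\in[1,\kappa]$, define $\theta\in(0,\pi)$ by $\sin^2(\theta/2)=\ell/(\kappa+1)$, and put $z_j=(\sqrt\ell X_j/\cos(\theta/2),\,p_j)^\top$. Substitution gives
\[
\sqrt\ell\,Y_j=(\cos\tfrac\theta2,\ \sin\tfrac\theta2)\,z_j,\qquad
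z_{j+1}=\Gamma z_j+\begin{pmatrix}0\\ \sqrt{1-q^4}\,\xi_{j+1}\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}\cos\theta&\sin\theta\\-q^2\sin\theta&q^2\cos\theta\end{pmatrix}.
\]
The noise has covariance $I-\Gamma\Gamma^\top$. Hence $z_j$ is centred Gaussian with covariance $I-\Gamma^j(\Gamma^j)^\top\preceq I$.

We have $\det\Gamma=q^2$ and $|\tr\Gamma|\le(1+q^2)(\kappa-1)/(\kappa+1)=2q$, so both eigenvalues of $\Gamma$ have modulus $q$. Its squared Frobenius norm is $1+q^4$, so the off-diagonal entry of its Schur form has modulus $1-q^2$. Therefore
\[
\|\Gamma^j\|\le b_j:=q^j+jq^{j-1}(1-q^2),\qquad
\sum_{j\ge0}b_j^2=\frac{1+(1+q)^2}{1-q^2}\le2\sqrt\kappa .
\]
Summing over the independent eigendirections gives, for each pixel $i$,
\[
0\le v_i-\E Y_{j,i}^2\le\min\{1,b_j^2\}\,v_i,\qquad
|\Cov(Y_{j,i},Y_{k,i})|\le b_{|j-k|}\,v_i .
\]
The relative bias of $\hat v_i$ is thus at most $\min\{1,2\sqrt\kappa/N\}$, and its square is at most $2\sqrt\kappa/N$. For centred jointly Gaussian variables, $\Cov(Y^2,Y'^2)=2\Cov(Y,Y')^2$. The relative variance of $\hat v_i$ is consequently at most $4N^{-1}\sum_jb_j^2\le8\sqrt\kappa/N$. \qed

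\paragraph{Proof of Proposition \ref{prop:skrock}.}
As a function of $y$, $R_2$ vanishes at the increasing sequence of points $y_j=\eta/s^2+2\sin^2(j\pi/2s)$ for $1\le j<s$, and $y_s=2$. These satisfy $y_{j+1}\le4y_j$ and $y_1\le(\eta+\pi^2/2)/s^2<5/s^2$.

If the interval $[\omega_1\delta,\omega_1\delta\kappa]$ contains one of them, the chain for the corresponding $\ell$ never leaves the mode. Suppose that it contains none. Stability gives $\omega_1\delta\kappa\le2\omega_0$, so the left endpoint is less than $y_s$. Since $\kappa\ge4$, the interval cannot lie strictly between two consecutive zeros. It must therefore lie below $y_1$.

The function $T_s'/T_s$ decreases on $[1,\infty)$, so $1/\omega_1\le s^2$ and $\delta\le5/\kappa$. At $\ell=1$ we have $0<y<2$, and hence $|R_1|\le1$ and $|R_2|\le1$. It follows that $\E X_k^2\le2\delta k\le10k/\kappa\le1/2$ for $k\le\kappa/20$. \qed

\end{document}
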